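# Which e-flows are conformal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online protocol, the e-values output by a conformal e-predictor form an e-flow: each has conditional expectation at most 1 given the later ones. This paper asks whether anything else can be said about their joint distribution. For consecutive e-values the answer is yes. On IID data they are also approximately valid given the past, provided the past is taken with a delay, and we find the optimal bounds. The answer changes if we disregard the steps at which the predictor outputs 1. Every exact e-flow of length $k$ can then be emulated, and for $k\ge5$ the worst-case error in total variation achievable with $N$ observations is of order exactly $\min(1,k^2/\ln N)$. As corollaries, we characterize the possible limiting frequencies of patterns among the e-values different from 1 and show that the average of these e-values need not converge.

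## 1 Introduction

The joint distribution of smoothed conformal p-values is known completely: in the online protocol they are independent and uniform [9]. Much less is known about conformal e-values. Vovk [10] shows that they can be dependent and singles out one property as their main property of validity, namely that they form an *e-flow*. His strong law of large numbers and law of the iterated logarithm are deduced from this property alone, as are the bounds on false alarms in [11].

It is natural to ask about the converse. Is every e-flow produced, at least approximately, by a conformal e-predictor? If not, there are properties of validity still to be found. The question does not seem to have been considered.

There is a reason to expect a negative answer. A term of an e-flow may depend on all later terms, whereas a conformal e-predictor sees only the test observation and the multiset of earlier ones. After giving definitions in Sect. 2, we confirm this expectation in Sect. 3. On IID data, the observations that are at least $j$ steps old explain a fraction of at most about $1/(ej)$ of the variance of a conformal e-value. The closest earlier results concern training-conditional validity, which is the case $j=1$. Bian and Barber [2] show that it can fail completely for conformal prediction, and Liang and Barber [5] restore it assuming stability. Our bound needs no assumptions about the underlying algorithm. It implies that some e-flows of length 3 are far from all triples of consecutive conformal e-values.

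An e-predictor, however, can abstain by outputting 1, which leaves the product of its e-values unchanged. In Sect. 4 we show that abstentions remove the obstacle: every finite exact e-flow can be emulated to any accuracy. Our main result, Theorem 1, gives the exact order of the cost. With $N$ observations we can emulate all such e-flows of length $k$ with vanishing error if and only if $k=o(\sqrt{\ln N})$. The lower bound is proved in Appendix A.

The construction uses two known devices. Leave-one-out modular sums are taken from [2]. Large families of rare overlapping categories play a role similar to that of the tribes of Ben-Or and Linial [1] and of Talagrand's random version of them [8].

Section 5 applies the construction to validity in the time domain. It is related to online selective conformal prediction [7, 12], where passing from validity at each selected step to validity over time is a recognized difficulty. Section 6 concludes.

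## 2 Conformal e-predictors and e-flows

We use the terminology of [10]. A *nonconformity e-measure* maps each finite sequence of observations $(z_1,\dots,z_n)$ to nonnegative *scores* $(\alpha_1,\dots,\alpha_n)$ whose average is at most 1. The map must be measurable and equivariant: permuting the observations permutes the scores in the same way. It is *admissible* if the average is always 1.

Given random observations $Z_1,Z_2,\dots$, the corresponding *conformal e-predictor* outputs at step $n$ the score $E_n$ of $Z_n$ in $(Z_1,\dots,Z_n)$. Let $\mathcal G_n$ be generated by the multiset of the first $n$ observations and by $Z_{n+1},Z_{n+2},\dots$. Under exchangeability,
$$
\mathbb E(E_n\mid\mathcal G_n)\le1, \tag{1}
$$
with equality for admissible predictors. The later e-values $E_{n+1},E_{n+2},\dots$ are $\mathcal G_n$-measurable.

In this paper an *e-flow of length $k$* is a sequence $\xi=(\xi_1,\dots,\xi_k)$ of nonnegative random variables such that
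$$
\mathbb E(\xi_j\mid\xi_{j+1},\dots,\xi_k)=1,\qquad j=1,\dots,k.
$$
These are finite pieces of the exact e-flows of [10, Appendix A], indexed in the direction of the data.

Step $n$ is *idle* if $E_n=1$. The *trace* $\operatorname{tr}(e)$ of a sequence $e$ of numbers is the word obtained from it by deleting all 1s. Writing $d_{\rm TV}$ for the total variation distance between distributions, set
$$
\Delta(k,N):=\sup_\xi\ \inf\ d_{\rm TV}\bigl(\operatorname{tr}(E_1,\dots,E_N),\operatorname{tr}(\xi)\bigr).
$$
The supremum is over e-flows of length $k$. The infimum is over observation spaces, exchangeable distributions of $Z_1,\dots,Z_N$, and conformal e-predictors.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge5$ and $N\ge2$,*
$$
c_1\min\Bigl(1,\frac{k^2}{\ln N}\Bigr)\le\Delta(k,N)\le c_2\min\Bigl(1,\frac{k^2}{\ln N}\Bigr).
$$
*This remains true if the infimum is restricted to IID distributions and admissible predictors.*

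The following e-flow will give the lower bound.

**Example 2.** Let $s_1,\dots,s_k$ be independent fair signs, and let $\lambda:\{-1,1\}^{k-1}\to(0,1)$ be injective. The *revealing e-flow* is
$$
\xi_1:=1+s_1\lambda(s_2,\dots,s_k),\qquad \xi_j:=1+s_j,\quad j=2,\dots,k.
$$
None of its terms equals 1, and the first term determines all the others.

## 3 Forward validity of conformal e-predictors

Property (1) conditions on the future. The next proposition conditions on the past. Example 2 shows that it has no analogue for general e-flows.

**Proposition 3.** *Suppose the observations are IID and the conformal e-predictor is admissible. For $1\le j<n$, set $v_j:=\operatorname{var}\mathbb E(E_n\mid Z_1,\dots,Z_{n-j})$. Then (with $0^0:=1$)*
$$
v_j\le\frac1j\Bigl(1-\frac1j\Bigr)^{j-1}\operatorname{var}E_n
\qquad\text{and}\qquad
\sum_{j=1}^{n-1}v_j\le\operatorname{var}E_n. \tag{2}
$$

*Proof.* We use the Hoeffding decomposition [3, 4]. A square-integrable function of $Z_1,\dots,Z_n$ is uniquely a sum of orthogonal components indexed by $S\subseteq\{1,\dots,n\}$, where the $S$-component depends only on $(Z_i)_{i\in S}$ and integrates to zero in each of these variables. It applies here since $0\le E_n\le n$.

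As $E_n$ is symmetric in $Z_1,\dots,Z_{n-1}$, the second moment of its $S$-component depends only on $d:=|S|$ and on whether $n\in S$. Call it $a_d$ if $n\notin S$ and $b_d$ if $n\in S$.

Fix $S$ with $1\le d<n$. By equivariance, the $n-d$ scores $\alpha_i$ with $i\notin S$ have the same $S$-component, whose second moment is $a_d$. The $S$-components of the other $d$ scores have second moment $b_d$. These $n$ components sum to zero, because $\sum_i\alpha_i=n$. The triangle inequality gives $(n-d)\sqrt{a_d}\le d\sqrt{b_d}$, and so
$$
\operatorname{var}E_n\ge\sum_{d=1}^{n-1}\left(\binom{n-1}{d}a_d+\binom{n-1}{d-1}b_d\right)\ge\sum_{d=1}^{n-1}\mu_d,
\qquad \mu_d:=\frac nd\binom{n-1}{d}a_d.
$$
On the other hand,
$$
v_j=\sum_{d=1}^{n-1}\binom{n-j}{d}a_d=\sum_{d=1}^{n-1}\mu_dw_{d,j},
\qquad w_{d,j}:=\frac dn\binom{n-j}{d}\Big/\binom{n-1}{d}.
$$
We have $w_{d,j}\le x(1-x)^{j-1}$ for $x:=d/n$, and this function of $x\in[0,1]$ is largest at $1/j$. This gives the first inequality. The second follows from $\sum_{j=1}^{n-1}\binom{n-j}{d}=\binom{n}{d+1}$, which yields $\sum_jw_{d,j}=d/(d+1)$. ∎

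**Example 4.** Neither constant in (2) can be improved uniformly in $n$. Let $Z_i\in\{-1,1\}$ have mean $\rho\in[0,1)$, let $G_n:=Z_1\cdots Z_n$, and let $\bar Z_n$ be the sample mean. Use the scores $\alpha_i:=1+G_n(Z_i-\bar Z_n)/2$. The difference between $E_n-1$ and $(G_{n-1}-\rho G_n)/2$ tends to 0 in $L^2$, so
$$
v_j/\operatorname{var}E_n\to(1-\rho^2)\rho^{2(j-1)}\qquad(n\to\infty).
$$
These limits sum to 1, and $\rho^2=1-1/j$ gives the first constant in (2).

**Remark 5.** Proposition 3 also applies to a smoothed conformal predictor at significance level $\delta$. Its probability of error given $Z_1,\dots,Z_n$, divided by $\delta$, is the output of an admissible conformal e-predictor and has variance at most $1/\delta-1$. Hence its probability of error given $Z_1,\dots,Z_{n-j}$ has mean $\delta$ and variance at most $\delta(1-\delta)j^{-1}(1-1/j)^{j-1}$.

**Corollary 6.** *For IID observations, any conformal e-predictor, and any $n\ge3$, the distance between $(E_{n-2},E_{n-1},E_n)$ and the revealing e-flow of length 3 is at least $1/8$.*

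*Proof.* Let $\epsilon$ be the distance, $E':=\min(E_n,2)$, and $D:=1-\mathbb E(E'\mid\mathcal G_n)$. Then $D\ge0$ and $\mathbb ED\le2\epsilon$. Moreover, $E'+D$ is the output of an admissible conformal e-predictor, and its variance is $\mathbb E\operatorname{var}(E'\mid\mathcal G_n)\le1$.

Let $s\in\{-1,1\}$ be obtained by applying to $E_{n-2}$ a function that recovers $s_3$ from $\xi_1$. Then $\mathbb E\,s(E'-1)\ge1-2\epsilon$. By Cauchy–Schwarz and (2) with $j=2$,
$$
1-4\epsilon\le\mathbb E\,s(E'+D-1)\le1/2. \qquad ∎
$$

## 4 Emulating e-flows

In this section we prove the following proposition.

**Proposition 7.** *There is an absolute constant $K$ with the following property. Let $L\ge K$ be an integer, let $n_0:=L^{12}2^L$, and let $\xi$ be an e-flow of length $k$. There are an IID distribution and an admissible conformal e-predictor, idle at all steps outside $(n_0,2n_0]$, such that*
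$$
d_{\rm TV}\bigl(\operatorname{tr}(E_1,\dots,E_{2n_0}),\operatorname{tr}(\xi)\bigr)\le Kk^2/L.
$$
*If $\xi$ is bounded by $C$, so is the predictor.*

The upper bound in Theorem 1 follows by taking the largest $L$ with $2n_0\le N$. For large $N$ this $L$ exceeds $\ln N$, and the remaining $N$ are covered by increasing $c_2$.

Since $\xi_1$ may determine the later terms, the randomness driving those terms has to be present in the data early and stay unchanged until it is used. We store it in categories of observations that are one member short of a quota. Each stored number is used when the missing member arrives. The categories have very different frequencies, which makes the order of these arrivals predictable.

### Scores inside a category

The quota is $c:=L^3$. Let $g:[0,1)\to[0,\infty)$ be nondecreasing with integral 1. For $y_1,\dots,y_c\in[0,1)$, set
$$
V_i:=\sum_{j\ne i}y_j \bmod 1.
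$$
Call $i$ *extreme* if $V_i$ is among the $L^2$ smallest or the $L^2$ largest of these numbers. Give each non-extreme $i$ the score $g(V_i)$, and give all extreme $i$ the common score that makes the total equal to $c$. If there are ties among the $V_i$, or the common score is outside $[0,\sup g]$, give every $i$ the score 1 instead. We call the results the *$g$-scores*. They are equivariant and have average 1.

**Lemma 8.** *If $L\ge3$ and $y_1,\dots,y_c$ are independent and uniform, the $g$-score of $y_c$ differs from $g(V_c)$ with probability at most $3/L$.*

*Proof.* For integers $t_i$ with sum $t$, we have $\sum_it_iV_i=\sum_j(t-t_j)y_j$ modulo 1. The coefficients $t-t_j$ all vanish only if all $t_j$ do. Thus all nontrivial Fourier coefficients of the distribution of $(V_1,\dots,V_c)$ are zero, and the $V_i$ are independent and uniform.

By the Dvoretzky–Kiefer–Wolfowitz inequality [6], their empirical distribution function is uniformly within $1/L$ of the true one, except with probability at most $2e^{-2c/L^2}=2e^{-2L}$. In that case, with $m:=L^2$, the order statistics satisfy $(i-m)/c\le V_{(i)}\le(i-1+m)/c$. By the monotonicity of $g$,
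$$
c\int_0^{1-2/L}g\ \le\sum_{i=m+1}^{c-m}g(V_{(i)})\ \le\ c\int_{2/L}^1g.
$$
So the common score lies between the averages of $g$ over $[0,2/L)$ and over $[1-2/L,1)$, and it is accepted. Finally, the index $c$ is extreme with probability $2/L$, and $2e^{-2L}\le1/L$. ∎

### The data and the predictor

We may assume that $L$ is large and $k^2\le L$. Using conditional quantile functions, represent the e-flow as
$$
\xi_{k+1-i}=g_i(U_1,\dots,U_i),\qquad i=1,\dots,k, \tag{3}
$$
where the $U_i$ are independent and uniform on $[0,1)$. As a function of its last argument, $g_i$ is nondecreasing and has integral 1. We ensure this for all values of the other arguments by setting $g_i:=1$ on a null set. In the same way we ensure $g_i\le C$ if $\xi$ is bounded by $C$.

For each *level* $l\in\{1,\dots,L\}$, set
$$
p_l:=L^{-6}2^{-l},\qquad q_l:=\mathbb P\bigl(\operatorname{Bin}(n_0,p_l)<c\bigr),
$$
and create $\lceil4k/(lq_l)\rceil$ *categories* of that level. Fix a linear order on all categories in which higher levels, i.e., rarer categories, come first.

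An observation contains a pair $(x_\kappa,y_\kappa)\in\{0,1\}\times[0,1)$ for each category $\kappa$. It is a *member* of $\kappa$ if $x_\kappa=1$, which has probability $p_l$ for $\kappa$ of level $l$. Its *$\kappa$-label* $y_\kappa$ is uniform. All coordinates of all observations are independent.

In a finite sequence of observations, a category is *short* if it has fewer than $c$ members. It is *critical* if it has exactly $c$ members and shares none of them with another category that has exactly $c$ members.

The scores of $(z_1,\dots,z_n)$ are defined as follows. List the short categories in the fixed order, and suppose there are $s$ of them. Let $u_i$ be the sum modulo 1 of the $\kappa$-labels of the members of the $i$th short category $\kappa$. If $n_0<n\le2n_0$ and $s<k$, the members of each critical category $\kappa$ receive the $g$-scores of their $\kappa$-labels, where
$$
g:=g_{s+1}(u_1,\dots,u_s,\cdot).
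$$
All other scores are 1. Critical categories have no members in common, so this is an admissible nonconformity e-measure.

### Proof of Proposition 7

Call a category *pending* if it is short at time $n_0$. Let $\theta_l$ be the expected number of pending categories of level $l$. Since $n_0p_l\ge L^6$, Chebyshev's inequality gives $q_l\le4L^{-6}$. Therefore
$$
4k/l\le\theta_l\le8k/l,\qquad \Theta:=\sum_l\theta_l\le L.
$$
Let $n_0+W_\kappa$ be the first time after $n_0$ at which $\kappa$ gains a member. The $W_\kappa$ are geometric and are independent of each other and of the first $n_0$ observations.

For $0\le l\le L$, the number $X_l$ of pending categories of levels above $l$ is a sum of independent indicators with mean at least $4k\ln\frac{L+1}{l+1}$. Hence
$$
\mathbb P(X_l<k)\le\min\bigl(1,2^k\mathbb E2^{-X_l}\bigr)\le\min\bigl(1,2^ke^{-\mathbb EX_l/2}\bigr)\le2\Bigl(\frac{l+1}{L+1}\Bigr)^2. \tag{4}
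$$

We now exclude five events.

(a) *Fewer than $k$ categories are pending.* By (4), the probability is at most $2/L^2$.

(b) *One of the first $k$ pending categories, $\kappa$, and a later pending category, $\kappa'$, satisfy $W_\kappa\le W_{\kappa'}$.* If their levels are $l\ge l'$, then $\mathbb P(W_\kappa\le W_{\kappa'})\le p_l/p_{l'}=2^{l'-l}$. Since $l/(l-r)\le r+1$ for $0\le r<l$,
$$
\sum_{l'\le l}\theta_{l'}2^{l'-l}\le\frac{8k}l\sum_{r\ge0}(r+1)2^{-r}=\frac{32k}l.
$$
For $\kappa$ to be among the first $k$ we also need $X_l<k$. By independence and (4), the probability of (b) is at most
$$
\sum_{l=1}^L\frac{8k}l\cdot\frac{32k}l\cdot\frac{8l^2}{L^2}=\frac{2048k^2}L.
$$

(c) *A pending category has fewer than $c-1$ members at time $n_0$.* For $1\le i<c$, the ratio of the binomial probabilities of $i-1$ and $i$ is at most $2c/(n_0p_l)\le2L^{-3}$. So the probability is at most $2\Theta L^{-3}$.

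(d) *A pending category has $W_\kappa>n_0$.* The probability is at most $\Theta\exp(-L^6)$.

(e) *A pending category $\kappa$ has exactly $c$ members at time $T:=n_0+W_\kappa$ but is not critical.* Condition on the memberships in $\kappa$. Another category, of level $l'$, has exactly $c$ members at time $T$, including a member of $\kappa$, with probability at most
$$
c\,p_{l'}\,\mathbb P\bigl(\operatorname{Bin}(T-1,p_{l'})=c-1\bigr)\le L^{-3}q_{l'},
$$
because $T-1\ge n_0$. So the probability of (e) is at most $\Theta^2L^{-3}\le1/L$.

These events depend only on the memberships, and their union has probability $O(k^2/L)$. Fix memberships for which none of them occurs. Let $\kappa_1,\dots,\kappa_k$ be the first $k$ pending categories and $T_i:=n_0+W_{\kappa_i}$. Then $T_k<\dots<T_1\le2n_0$, and all other pending categories reach the quota before $T_k$.

Step $n$ can be non-idle only if $Z_n$ is the $c$th member of a pending category and fewer than $k$ categories remain short. This leaves only the steps $T_k,\dots,T_1$. At step $T_i$ the category $\kappa_i$ is critical. The short categories are then $\kappa_1,\dots,\kappa_{i-1}$, and they have the same members as at time $n_0$.

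Let $U_i$ be the sum modulo 1 of the $\kappa_i$-labels of the first $c-1$ members of $\kappa_i$. The $U_i$ are independent and uniform. Lemma 8, applied conditionally on $U_1,\dots,U_{i-1}$, gives $E_{T_i}=g_i(U_1,\dots,U_i)$ except with probability at most $3/L$. By (3), $(E_{T_k},\dots,E_{T_1})$ is within $3k/L$ of $\xi$ in total variation. ∎

## 5 Validity in the time domain

Emulations can be concatenated. Let $\xi^1,\xi^2,\dots$ be independent e-flows of lengths $k_1,k_2,\dots$, all bounded by $C$. Choose $K\le L_1<L_2<\cdots$ with $\sum_bk_b^2/L_b<\infty$. The corresponding windows $(n_0,2n_0]$ are disjoint. Take the product of the observation spaces, with the product distribution, and in the $b$th window apply the $b$th predictor to the $b$th coordinate. This predictor is admissible and bounded by $C$. Coupling each window optimally with its e-flow and applying the Borel–Cantelli lemma, we obtain, almost surely,
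$$
\text{the trace of the $b$th window is }\operatorname{tr}(\xi^b)\text{ for all large }b. \tag{5}
$$

The first consequence is that, for limiting frequencies in the trace, being an e-flow is the only constraint.

**Proposition 9.** *Let $\xi_1,\xi_2,\dots$ be a stationary sequence with values in a finite set $A\subseteq[0,\infty)\setminus\{1\}$. The following are equivalent.*

1. *For some bounded admissible conformal e-predictor and some IID distribution, almost surely, $\operatorname{tr}(E_1,E_2,\dots)$ is infinite and each word $w$ over $A$ occurs in it with limiting frequency $\mathbb P((\xi_1,\dots,\xi_{|w|})=w)$.*
2. *$\mathbb E(\xi_1\mid\xi_2,\xi_3,\dots)=1$.*

*Proof.* Assume 2, and apply (5) to independent copies $\xi^b$ of $(\xi_1,\dots,\xi_b)$. The numbers of occurrences of $w$ inside the $\xi^b$ are independent and bounded by $b$. The first $b$ blocks have total length $b(b+1)/2$, and only $O(b)$ occurrences straddle their boundaries. Since $\sum_bb^2/b^4<\infty$, Kolmogorov's strong law gives 1.

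Assume 1, and fix $w$. For a horizon $N$, let $\zeta_1,\zeta_2,\dots$ be the letters of $\operatorname{tr}(E_1,\dots,E_N)$ read from the right and followed by 1s. Splitting according to the step that produces $\zeta_i$ and using equality in (1), we get $\mathbb E(\zeta_i\mid\zeta_1,\dots,\zeta_{i-1})=1$. So
$$
d_i:=(\zeta_i-1)\,1\{i>|w|,\ (\zeta_{i-1},\dots,\zeta_{i-|w|})=w\}
$$
are bounded martingale differences. By Hoeffding's inequality and the union bound, $\sup_{r\ge r_0}|d_1+\dots+d_r|/r$ tends to 0 in probability as $r_0\to\infty$, uniformly in $N$.

The length $R_N$ of the trace tends to infinity, so $(d_1+\dots+d_{R_N})/R_N\to0$ in probability. By 1, the same ratio tends almost surely to
$$
\mathbb E\bigl((\xi_1-1)\,1\{(\xi_2,\dots,\xi_{|w|+1})=w\}\bigr).
$$
This expectation is therefore 0 for every $w$, which is 2. ∎

The limits need not exist. The average of all e-values of a bounded admissible predictor tends to 1 [10, Sect. 3], but this can fail badly once the idle steps are discarded.

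**Proposition 10.** *For each $C>1$ there are an IID distribution and an admissible conformal e-predictor bounded by $C$ such that, almost surely, the trace is infinite and its running average has lower limit $0$ and upper limit $C$.*

*Proof.* Let $t_b:=C$ for even $b$ and $t_b:=0$ for odd $b$. Set $m_b:=b(1+k_1+\dots+k_{b-1})$. Generate $\xi^b$ from right to left, drawing independent values equal to $C$ with probability $1/C$ and to 0 otherwise. As soon as $m_b$ consecutive values equal $t_b$, set all remaining terms to 1. This is an e-flow.

Choose its length $k_b$ so that the run occurs with probability at least $1-2^{-b}$. By (5), almost surely, the trace of the $b$th window begins with $m_b$ copies of $t_b$ for all large $b$. The earlier windows contribute $o(m_b)$ letters. ∎

**Remark 11.** For $C=2$, concatenating these e-flows and subtracting 1 gives bounded reverse martingale differences. Their partial sums $S_N$ and accumulated conditional variances $A_N$ satisfy $A_N\to\infty$ and $\limsup S_N/A_N=1$ almost surely. So the last proposition of [10, Appendix A], which normalizes $S_N$ by $\sqrt{2A_N\ln\ln A_N}$, needs an additional assumption. It is not used elsewhere in [10], and the laws with deterministic normalization are unaffected.

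## 6 Conclusion

We asked whether being an e-flow is the only property of validity of conformal e-values. The answer has three parts.

1. Consecutive e-values on IID data have a further property, the forward validity (2). It already excludes some e-flows of length 3.
2. If idle steps are disregarded and time is unlimited, every finite e-flow can be emulated to any accuracy.
3. With $N$ observations, all e-flows of length $o(\sqrt{\ln N})$ can be emulated with vanishing error, and this range cannot be extended.

The constants in Theorem 1 are far apart, and it would be interesting to know whether $\Delta(k,N)$ has a limit when $k,N\to\infty$ and $k^2/\ln N$ converges. The predictors of Sect. 4 are designed to delimit the theory and are not meant for applications. Another direction of further research is to find natural conditions on a predictor that exclude the behaviour in Proposition 10.

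## Appendix A. Lower bound on the cost of emulation

Fix $k\ge5$, exchangeable $Z_1,\dots,Z_N$, and a conformal e-predictor, not necessarily admissible. Let $\epsilon$ be the distance between $\operatorname{tr}(E_1,\dots,E_N)$ and the revealing e-flow of length $k$. We will show that $\epsilon\le1/4000$ implies
$$
\epsilon\ge\frac{(k-4)^2}{5\cdot10^7\,(k-4+20\ln N)}. \tag{6}
$$
This gives the lower bound in Theorem 1. The idea is that a multiset cannot record which of two observations was removed from it first. We estimate how often this matters.

### Removing observations

By exchangeability, we can generate the data by drawing $N$ observations, regarded as distinct items, and then removing them in uniformly random order. At step $n=N,\dots,1$, the item $Z_n$ is removed from the set $B_n$ of the $n$ remaining items, and $E_n$ is its score in $B_n$. Let $\mathbb P_n$ denote probability given the items and the removals made at steps $N,\dots,n+1$. The *trace* of these removals is $\operatorname{tr}(E_{n+1},\dots,E_N)$. Step $n$ is in *stage $i$* if this trace has length $i$.

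Call the $2^k$ values of the revealing e-flow *legal* words, and set
$$
M_n:=\mathbb P_n\bigl(\operatorname{tr}(E_1,\dots,E_N)\text{ is legal}\bigr),\qquad n=N,\dots,0.
$$
A sequence of removals is *regular* if $M$ exceeds $1/2$ initially and after each removal. A step is *fatal* if it turns a regular sequence into an irregular one. There is at most one fatal step.

Let $G$ be the event that the whole sequence is regular. On $G$ the trace is legal. Doob's inequality for the nonnegative martingale $1-M$ gives
$$
\mathbb P(G^c)\le2\epsilon. \tag{7}
$$

**Lemma 12.** *If two regular sequences of removals leave the same set of items, their traces have the same length. If this length is less than $k$, the traces are equal.*

*Proof.* Let the traces be $w$ and $w'$. Each is completed to a legal word by more than half of the orderings of the remaining items. So some ordering has a trace $u$ for which both $uw$ and $uw'$ are legal. Legal words have length $k$ and are determined by their first letter. ∎

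Let $\tau_1,\tau_2,\dots$ be the non-idle steps in decreasing order, with $\tau_i:=0$ if there are fewer than $i$ of them. On $G$, set $D_i:=\tau_i-\tau_k$. For $1\le i<k$, stage $i$ then consists of the steps $\tau_{i+1}\le n<\tau_i$.

**Lemma 13.** *For $1\le i\le k-2$, $\ \mathbb P(G,\ D_{i+1}\le D_i/2)\ge1/4-5\epsilon/2$.*

*Proof.* Run the removals until $i$ non-idle steps have been made or no items are left. Let $B$ be the remaining set. Draw two independent uniform orders of removal for $B$. Cut each after its first non-idle step, obtaining sequences $\sigma,\sigma'$ with last scores $\zeta,\zeta'$. If an order has no non-idle step, keep all of it and take the score to be 1.

Given the history, $\zeta$ has mean at most 1, by (1) and optional stopping. So the conditional probability $\pi$ that $\zeta=2$ is at most $1/2$. Also $\mathbb E\pi\ge1/2-\epsilon$. Hence exactly one of $\zeta,\zeta'$ equals 2 with probability
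$$
\mathbb E\,2\pi(1-\pi)\ge\mathbb E\pi\ge1/2-\epsilon.
$$

Define a continuation $\omega$ by removing $\sigma$, then the items of $\sigma'$ not yet removed, and then the rest in an independent uniform order. Define $\omega'$ by exchanging $\sigma$ and $\sigma'$ and using the same order for the rest. Both are uniform orders of $B$. Indeed, $\sigma'$ completed at random is a uniform order independent of $\sigma$, and $\omega$ is $\sigma$ followed by the restriction of that order to the items outside $\sigma$.

By (7) and symmetry, with probability at least $(1/2-5\epsilon)/2$, both continuations give $G$, exactly one of $\zeta,\zeta'$ is 2, and $|\sigma'|\le|\sigma|$. The two legal words are then different, so their first letters are different. Hence the step $\tau_k$ of $\omega$ cannot lie in the common final part of the two continuations. For $\omega$ this gives
$$
D_i\le|\sigma|+|\sigma'|\le2|\sigma|=2(D_i-D_{i+1}). \qquad ∎
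$$

### Switching two observations

Let $p_n^+$ and $p_n^-$ be the fractions of items in $B_n$ with scores 2 and 0, respectively, and set $p_n:=\min(p_n^+,p_n^-)$.

Fix $i\in\{1,\dots,k-4\}$. Let $I_i$ consist of the steps $n$ of stage $i$ for which the sum of $p_m$ over the steps $m>n$ of that stage is less than $1/20$. Whether $n\in I_i$ is known before step $n$, and $\sum_{n\in I_i}p_n\le1$. Set
$$
x_i:=\mathbb E\Bigl(1_G\ln\frac{D_i}{D_{i+1}}\Bigr),\qquad \eta_i:=\frac1{4000(1+20x_i)},
$$
$$
Q_i:=\mathbb E\Bigl(1_G\sum_{n\in I_i}p_n\,1\{p_n(n-\tau_{i+2})\ge\eta_i\}\Bigr).
$$
The next two lemmas bound $Q_i$ from below and from above.

**Lemma 14.** $Q_i\ge1/500$.

*Proof.* Let $p_n^\circ$ be the fraction of scores in $B_n$ outside $\{0,1,2\}$, and let $h_n:=p_n^++p_n^-+p_n^\circ$. Since the average score is at most 1, we have $p_n^+\le p_n^-+p_n^\circ$, and so $p_n\ge p_n^+-p_n^\circ$.

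With sums taken over stage $i$, the distribution of the $(i+1)$th letter of the trace from the right gives
$$
\mathbb E\sum p_n^+\ge1/2-\epsilon,\qquad \mathbb E\sum p_n^\circ\le\epsilon,\qquad \mathbb E\sum h_n\le1.
$$
Thus the nonnegative terms $h_n-2p_n$ satisfy $\mathbb E\sum(h_n-2p_n)\le4\epsilon$. The probability that the stage ends with a non-idle step while $\sum p_n<1/20$ is therefore
$$
\mathbb E\sum_nh_n\,1\Bigl\{\sum_{m\ge n}p_m<1/20\Bigr\}\le1/10+4\epsilon.
$$

Combine this with Lemma 13 for $i+1$ and with Markov's inequality. With probability at least $1/10-13\epsilon/2\ge0.09$, the event $G$ holds and
$$
\sum_{n\in I_i}p_n\ge\frac1{20},\qquad D_{i+2}\le\frac{D_{i+1}}2,\qquad \ln\frac{D_i}{D_{i+1}}\le20x_i.
$$
In this case $n-\tau_{i+2}\ge(n-\tau_k)/2$ throughout stage $i$. The steps with $p_n(n-\tau_{i+2})<\eta_i$ then contribute at most
$$
2\eta_i\sum_{d=D_{i+1}}^{D_i-1}\frac1d\le2\eta_i(1+20x_i)=\frac1{2000}
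$$
to $\sum_{n\in I_i}p_n$. Hence $Q_i\ge0.09\,(1/20-1/2000)\ge1/500$. ∎

Let $F_i$ be the event that there is a fatal step and that it is in stage $i$, $i+1$, or $i+2$.

**Lemma 15.** $Q_i\le2\eta_i+2\epsilon+2\,\mathbb P(F_i)/\eta_i$.

*Proof.* Condition on the history before a step $n\in I_i$. Only regular histories with $p:=p_n>0$ contribute to $Q_i$, so consider such a history. All sequences of removals below are continuations of it. Write $\eta:=\eta_i$ and $\ell:=\lceil\eta/p\rceil$. Choose subsets $A^+,A^-\subseteq B_n$ of size $np$ consisting of items with scores 2 and 0, respectively.

Fix $t\in\{0,\dots,\ell-1\}$, so that $t<\eta/p\le\eta n$. Draw independently a uniform $a\in A^+$, a uniform $b\in A^-$, and a uniform sequence $\sigma$ of $t$ distinct items of $B_n$. The probability that $\sigma$ contains $a$ or $b$ is at most $2t/n\le2\eta$. The probability that $\sigma$ is regular and has at most one non-idle step is at least
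$$
P:=\mathbb P_n\bigl(G,\ p(n-\tau_{i+2})\ge\eta\bigr).
$$

Suppose $\sigma$ has these two properties and avoids $a$ and $b$. Then at least one of the following holds.

1. $\sigma a$ or $\sigma b$ is irregular.
2. $a\sigma$ or $b\sigma$ is irregular.
3. Both $a\sigma$ and $b\sigma$ are regular with at most two non-idle steps, but $a\sigma b$ or $b\sigma a$ is irregular.

To see this, suppose 1 and 2 fail. By Lemma 12, $a\sigma$ has as many non-idle steps as $\sigma a$, hence at most two. The same holds for $b\sigma$. If $a\sigma b$ and $b\sigma a$ were both regular, their traces (including the history) would have length at most $i+3<k$, and so would be equal by Lemma 12. But their $(i+1)$th letters from the right are 2 and 0.

Next we compare our sampling with the actual removals. An actual removal picks a given remaining item with probability at least $1/n$, whereas $a$ and $b$ take each of their values with probability $1/(np)$. So a given sequence containing one of the sampled items $a,b$ is at most $1/p$ times as likely as under $\mathbb P_n$. For a sequence containing both, the factor is $1/p^2$. In each of the three cases the two alternatives correspond to disjoint events under $\mathbb P_n$, since $A^+\cap A^-=\emptyset$. Therefore
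$$
P\le2\eta+\frac{\mathbb P_n(F_i,\ n-t\text{ is fatal})}p+\frac{\mathbb P_n(E_n\ne1,\ G^c)}p+\frac{\mathbb P_n(E_n\ne1,\ F_i,\ n-t-1\text{ is fatal})}{p^2}.
$$

Average over $t$ and multiply by $p$. Since there is at most one fatal step and $p\ell\ge\eta$,
$$
pP\le2\eta p+\frac{p\,\mathbb P_n(F_i)}\eta+\mathbb P_n(E_n\ne1,\ G^c)+\frac{\mathbb P_n(E_n\ne1,\ F_i)}\eta.
$$
Sum over $n\in I_i$ and take expectations. The left-hand side becomes $Q_i$. On the right-hand side we use $\sum_{n\in I_i}p_n\le1$, the fact that a stage has at most one non-idle step, and (7). ∎

It remains to deduce (6). Since $\eta_i,\epsilon\le1/4000$, Lemmas 14 and 15 give $\mathbb P(F_i)\ge\eta_i/2000$. The events $F_i$ are contained in $G^c$, and at most three of them occur together. Moreover, $\sum_{i=1}^{k-4}x_i\le\ln N$ by telescoping. By (7) and Jensen's inequality,
$$
6\epsilon\ge\sum_{i=1}^{k-4}\mathbb P(F_i)\ge\frac1{8\cdot10^6}\sum_{i=1}^{k-4}\frac1{1+20x_i}\ge\frac{(k-4)^2}{8\cdot10^6\,(k-4+20\ln N)}.
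$$
This proves (6) and completes the proof of Theorem 1. ∎
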